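\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}

\title{A Short Proof of the Equilibrium Theorem\\
for Fixed and Market Pricing of Cloud Services}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek, Kash and Key characterized the equilibrium of a cloud service that
offers both a fixed price and a spot market, where the spot market has no
reserve price and gives priority to jobs with higher waiting costs. We give a
short, self-contained proof of their theorem. A direct comparison of two
cutoff vectors gives uniqueness and orders the critical prices, and minimizing
one function gives existence. Their results on the isolated spot market and on
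revenue follow in a few lines. We work in their model and make one tacit
condition explicit: running the spot queue at full capacity must be
prohibitively costly. An example shows that the theorem can fail without this
condition.
\end{abstract}

\section{Introduction}

A cloud provider can sell computing time at a posted rate, called \emph{pay as
you go} (PAYG), or through a \emph{spot market} in which jobs bid for priority
in a queue. When both are offered, each job weighs the price of the first
against the delay of the second, and that delay depends on what all other jobs
do.

The main theorem of Abhishek, Kash and Key \cite[Theorem 2]{AKK} solves this
game. Each value class has a unique cutoff, and its jobs use the spot market
when their waiting cost is below it. A list of critical prices determines which
classes also use PAYG. Their proof is a nested induction on the classes: it
freezes some cutoffs, solves for the remaining ones as implicit functions, and
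bounds the derivative of the resulting composite function. A case analysis then
verifies the equilibrium conditions.

Our proof uses no induction, implicit functions or derivative bounds. We view
the spot market as PAYG with a price that depends on the job's waiting cost,
which we call the \emph{premium}. Once equilibrium is written in these terms
(Lemma~\ref{lem:bne}), the argument has three parts.
\begin{enumerate}[(i)]
\item For any two distinct cutoff vectors, some class has its cutoff and its
marginal premium strictly ordered in the same direction
(Lemma~\ref{lem:compare}). Willingness to pay moves the other way, which gives
uniqueness.
\item A minimizer of an explicit potential solves the equilibrium equations
(Lemma~\ref{lem:solve}).
\item By the comparison in (i), the largest cutoff is nondecreasing in the PAYG
price. This identifies and orders the critical prices
(Appendix~\ref{app:proof}).
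\end{enumerate}

We obtain all four parts of the theorem, and Theorems 1 and 3 of \cite{AKK},
for any number of classes and any spot mechanism allowed there. Two corrections
to the original statement are needed. It requires a condition on saturation
(Assumption~\ref{as:sat}; see Section~\ref{sec:relax}), and one of its strict
inequalities is an equality at the critical prices (see
Section~\ref{sec:hybrid}).

\subsection{Related Work}

Bidding for priority in an unobservable queue was studied by Lui~\cite{Lui},
Hassin~\cite{Hassin}, and Af\`eche and Mendelson~\cite{AM}. Gao, Iyer and
Topaloglu~\cite{GIT} consider a fixed price and a priority auction run by
competing firms. Apart from \cite{AKK} itself, the closest work is that of
Dierks and Seuken~\cite{DS}. Their Lemma EC.1 extends the inductive Lemma 7 of
\cite{AKK} to a richer model, and it keeps the frozen cutoffs and the
derivative hypotheses. We know of no other proof of the theorem.

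Several ingredients below are borrowed. Lemma~\ref{lem:bne} uses the envelope
argument of Myerson~\cite{Myerson}, as does \cite{AKK}. Writing the outside
option as a minimum, and treating several systems of equations with one lemma,
both come from the appendices of \cite{AKK}. The conclusion of
Lemma~\ref{lem:compare} is the $P$-function property of Mor\'e and
Rheinboldt~\cite{MR}, a standard route to uniqueness. Finding a congestion
equilibrium by minimizing a potential goes back to Beckmann, McGuire and
Winsten~\cite{BMW}, and our potential is suggested by the efficiency results in
\cite{Hassin} and \cite[Theorem 4]{AKK}. Our contribution is the direct proof
of the $P$-function property for this market, and the derivation of the theorem
from it and the potential. No result of these papers is used in the proofs.

\section{Model}\label{sec:model}

Jobs arrive in a renewal stream and have independent types. Class
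$j\in\{1,\dots,n\}$ has arrival rate $\lambda_j>0$ and value $v_j$, where
$v_1>\dots>v_n>0$. A class $j$ job has a waiting cost $c\ge0$ drawn from a
distribution $F_j$ whose density $f_j$ is positive on $[0,\mu v_j]$. Class and
cost are private. Service times are i.i.d.\ with mean $1/\mu$ and are not known
in advance. A job that spends time $w$ in the system and pays $m$ receives
$v_j-cw-m$, and a job that balks receives $0$. Jobs maximize expected payoff.

\medskip\noindent\textbf{PAYG.} Service is immediate and costs $p>0$ per unit
time, so the expected payoff is $v_j-(p+c)/\mu$. Setting $p=\infty$ removes
this option.

\medskip\noindent\textbf{The spot market.} This is an unobservable $GI/GI/k$
queue with preemptive priorities determined by bids. A job is delayed only by
jobs that outrank it, and these form an independent thinning of the arrival
stream. The queue is therefore described by a function of their rate.

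\begin{assumption}\label{as:queue}
A job outranked by a stream of rate $q$ has expected waiting time $W(q)$,
including service. The function $W$ is nondecreasing, $W(0)=1/\mu<W(q)$ for
$q>0$, and $W(q)<\infty$ exactly when $q<k\mu$.
\end{assumption}

These are the properties through which the queue enters \cite{AKK}, where they
are listed in Lemma 4 with $W$ strictly increasing. They are hypotheses on the
queue, since a lightly loaded $D/D/1$ queue, for example, has no delays at all.
We do not need $W$ to be continuous or strictly increasing.

We study Bayes Nash equilibria (BNE) of any spot mechanism, subject to the two
restrictions imposed in \cite[Assumptions 1 and 2]{AKK}.

\begin{assumption}\label{as:mech}
In equilibrium, the spot market charges nothing to a job with $c=0$, and it
ranks its jobs strictly by waiting cost, highest first.
\end{assumption}

As in \cite{AKK}, ties involving PAYG are resolved in its favor. A tie between
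the spot market and balking occurs for at most one cost in each class, so it
has probability zero; we resolve it against the spot market.

A \emph{cutoff vector} is a point $\x\in X=\prod_j[0,\mu v_j]$, with largest
coordinate $\max\x$. It represents class $j$ entering the spot market at costs
below $x_j$. Define
\[
\Lambda_\x(t)=\sum_j\lambda_j\,[F_j(x_j)-F_j(t)]^+,\qquad
w(t;\x)=W(\Lambda_\x(t)),\qquad
U_\x(c)=\int_0^c w(t;\x)\,dt .
\]
Thus $\Lambda_\x(t)$ is the rate of entrants with cost above $t$. We will see
that $U_\x(c)$ is an entrant's total cost, counting both delay and payment.
Call $\x$ \emph{stable} if $\Lambda_\x(0)<k\mu$.

\begin{assumption}\label{as:sat}
If $\x\in X$ is not stable, then $U_\x(\max\x)>v_1$.
\end{assumption}

This holds trivially if demand cannot saturate the queue. It also holds if the
total cost diverges as the load approaches capacity.
Assumptions~\ref{as:queue}--\ref{as:sat} are in force in every lemma and
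theorem below.

\section{Mechanism Design}

Define the \emph{premium}
\[
P_\x(c)=\mu U_\x(c)-c=\int_0^c\bigl(\mu w(t;\x)-1\bigr)\,dt .
\]
It is the PAYG price at which a job with waiting cost $c$ would bear total cost
$U_\x(c)$. The integrand is positive for $t<\max\x$ and zero afterwards. Hence,
whenever $P_\x(\max\x)$ is finite,
\begin{equation}\label{eq:mono}
P_\x\text{ is strictly increasing on }[0,\max\x]
\text{ and constant afterwards.}
\end{equation}

\begin{lemma}\label{lem:bne}
Let $0<p\le\infty$. For every BNE there is a solution $\x\in X$ of
\begin{equation}\label{eq:eq}
P_\x(x_j)=\min\{p,\ \mu v_j-x_j\},\qquad j=1,\dots,n,
\end{equation}
such that a class $j$ job enters the spot market exactly when $c<x_j$, and then
pays $U_\x(c)-cw(c;\x)$ in expectation. Conversely, every solution arises in
this way from a truthful BNE of a direct mechanism.
\end{lemma}

\begin{proof}
Fix a BNE. A bid $b$ yields an expected waiting time $\tilde w(b)\ge1/\mu$ and
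an expected payment $\tilde m(b)$, whoever submits it. Let
$u(c)=\inf_b\{c\tilde w(b)+\tilde m(b)\}$. Then $u$ is concave, $u(0)=0$, and
$\mu u(c)-c$ is nondecreasing. A class $j$ job enters exactly when
\begin{equation}\label{eq:enter}
\mu u(c)-c<\min\{p,\ \mu v_j-c\}.
\end{equation}
The right side is nonincreasing, and the inequality holds at $0$ and fails at
$\mu v_j$. So the entering costs form an interval from $0$ to some
$x_j\le\mu v_j$.

By Assumption~\ref{as:mech}, an entrant with cost $c$ waits $w(c;\x)$. Any job
can copy its bid, so
\begin{equation}\label{eq:copy}
u(c')\le u(c)+(c'-c)\,w(c;\x)\qquad\text{for all }c'\ge0 .
\end{equation}
On $(0,\max\x)$ the concave function $u$ therefore has derivative
$w(\cdot;\x)$ almost everywhere, and so equals $u(0+)+U_\x$. Entrants have
$u(c)<v_1$, so $U_\x(\max\x)\le v_1$, and $\x$ is stable by
Assumption~\ref{as:sat}. Now \eqref{eq:copy} at $c=0$ gives
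$0\le u(c')\le c'w(0;\x)<\infty$. Hence $u$ is continuous on $[0,\infty)$ and
equals $U_\x$ on $[0,\max\x]$. This gives the payment, and by continuity the
two sides of \eqref{eq:enter} are equal at $x_j$, which is \eqref{eq:eq}.

Conversely, a solution has $U_\x(x_j)\le v_j$ for all $j$, so it is stable.
Rank jobs by their reported cost $r$ and charge $U_\x(r)-rw(r;\x)$. Suppose the
other jobs enter according to $\x$ and report truthfully. A job with cost $c$
that reports $r$ then bears $U_\x(r)+(c-r)w(r;\x)\ge U_\x(c)$, because
$w(\cdot;\x)$ is nonincreasing. So truthful reporting is optimal and $u=U_\x$.
By \eqref{eq:mono} and \eqref{eq:eq}, inequality \eqref{eq:enter} holds exactly
for $c<x_j$.
\end{proof}

\section{PAYG and Spot Market Analysis}

\subsection{Cutoffs and premiums}

The following lemma replaces the induction. It rests on the fact that a cutoff
has no effect on the waiting times of jobs above it.

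\begin{lemma}\label{lem:compare}
If $\x,\y\in X$ are distinct and have finite premiums, then for some class $j$
\[
(x_j-y_j)\bigl(P_\x(x_j)-P_\y(y_j)\bigr)>0 .
\]
\end{lemma}

\begin{proof}
Among the classes where the vectors differ, let $i$ maximize
$\max\{x_i,y_i\}$. By symmetry assume $x_i>y_i$. If $\x\ge\y$ coordinatewise,
then $P_\x(x_i)>P_\x(y_i)\ge P_\y(y_i)$, and class $i$ works.

Otherwise, among the classes with $x_j<y_j$, choose $j$ with $y_j$ largest.
Then $x_j<y_j\le x_i$. For $t\ge y_j$ none of these classes contributes to
$\Lambda_\y(t)$, so $w(t;\x)\ge w(t;\y)$. With \eqref{eq:mono} this gives
\[
P_\x(x_i)-P_\x(x_j)>P_\x(x_i)-P_\x(y_j)
\ge P_\y(x_i)-P_\y(y_j)\ge P_\y(y_i)-P_\y(y_j).
\]
Hence $P_\x(x_i)>P_\y(y_i)$ or $P_\x(x_j)<P_\y(y_j)$, so class $i$ or class $j$
works.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $g_j:[0,\mu v_j]\to\mathbb R$ be nonincreasing for each $j$. The system
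\[
P_\x(x_j)=g_j(x_j),\qquad j=1,\dots,n,
\]
has at most one solution in $X$. It has a solution if each $g_j$ is also
continuous, with $g_j(0)>0$ and $g_j(c)\le\mu v_j-c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare}, two solutions would give
$(x_j-y_j)(g_j(x_j)-g_j(y_j))>0$ for some $j$, which is impossible.

For existence, put $G(q)=\int_0^q(\mu W(s)-1)\,ds\in[0,\infty]$ and
\[
\Phi(\x)=\int_0^\infty G(\Lambda_\x(t))\,dt
-\sum_j\lambda_j\int_0^{x_j}g_j(c)f_j(c)\,dc .
\]
Since $G$ is nondecreasing and left-continuous, $\Phi$ is lower semicontinuous
by Fatou's lemma. It thus has a minimizer $\x$ on the compact set $X$, with
$\Phi(\x)\le\Phi(\mathbf 0)=0$.

Fix $j$. Write $\x[c]$ for $\x$ with its $j$th coordinate replaced by $c$, and
let $h(c)=P_{\x[c]}(c)$. Raising that coordinate from $0$ to $b$ leaves
$G(\Lambda(t))$ unchanged for $t\ge b$. For $t<b$ it adds
$\lambda_j\int_t^b(\mu w(t;\x[c])-1)f_j(c)\,dc$, by the substitution
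$s=\Lambda_{\x[c]}(t)$. Integrating over $t$ and exchanging the integrals gives
\[
\Phi(\x[b])=\Phi(\x[0])+\lambda_j\int_0^b\bigl(h(c)-g_j(c)\bigr)f_j(c)\,dc .
\]
This is minimized at $b=x_j$, and $h-g_j$ is nondecreasing. So $h\le g_j$ on
$[0,x_j)$ and $h\ge g_j$ on $(x_j,\mu v_j]$.

It remains to let $c\to x_j$. We have $w(t;\x[c])\to w(t;\x)$ for almost every
$t<x_j$, since $W$ has countably many jumps and $\Lambda_\x$ is strictly
decreasing there. Monotone convergence from the left gives
$h(x_j)\le g_j(x_j)$, which also holds if $x_j=0$. This rules out
$x_j=\mu v_j$, where $h>0\ge g_j$. As $j$ was arbitrary, it also gives
$U_\x(x_j)\le v_j$ for all $j$, so $\x$ is stable. Then $w(\cdot;\x[c])$ is
uniformly bounded for $c$ near $x_j$, and bounded convergence from the right
gives $h(x_j)\ge g_j(x_j)$.
\end{proof}

\subsection{Equilibrium of the isolated spot market}

\begin{theorem}\label{thm:spot}
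Under Assumptions~\ref{as:queue}--\ref{as:sat}, the equations
$\int_0^{x_j}w(t;\x)\,dt=v_j$, $j=1,\dots,n$, have a unique solution
$\cc^S\in X$. In every BNE of the spot market alone, a class $j$ job enters if
$c<c^S_j$, balks if $c>c^S_j$, and is indifferent if $c=c_j^S$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:solve} with $g_j(c)=\mu v_j-c$, and Lemma~\ref{lem:bne}
with $p=\infty$.
\end{proof}

\subsection{Equilibrium of the hybrid market}\label{sec:hybrid}

We now state the main theorem, with its parts numbered as in \cite{AKK}.
Appendix~\ref{app:proof} deduces it from the three lemmas.

\begin{theorem}\label{thm:hybrid}
Under Assumptions~\ref{as:queue}--\ref{as:sat}, the following hold for every
price $0<p<\infty$.
\begin{enumerate}[(i)]
\item For each class $i$, exactly one $\x\in X$ with $x_1=\dots=x_i$ satisfies
$\int_0^{x_j}w(t;\x)\,dt=v_j$ for all $j\ge i$. Write $\bar c_i$ for its $i$th
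coordinate, and $p_i=\mu v_i-\bar c_i$.
\item With $p_0=\infty$ and $p_{n+1}=0$, we have $p_0>p_1>\dots>p_{n+1}$. Hence
exactly one $i^*\in\{0,\dots,n\}$ satisfies $p_{i^*+1}\le p<p_{i^*}$.
\item Exactly one vector $\cc(p)\in X$ solves
\begin{equation}\label{eq:hybrid}
\int_0^{x_j}w(t;\x)\,dt=
\begin{cases}(p+x_j)/\mu,& j\le i^*,\\ v_j,& j>i^*.\end{cases}
\end{equation}
\item In every BNE, a class $j$ job uses the spot market if $c<c_j(p)$, uses
PAYG if $c_j(p)\le c\le\mu v_j-p$, and otherwise balks. A direct mechanism
implements this outcome truthfully. The number $p+c_j(p)-\mu v_j$ has the same
sign as $p-p_j$. Thus the classes that use PAYG with positive probability are
exactly those with $j\le i^*$. They all have the cutoff $\max\cc(p)$.
\end{enumerate}
\end{theorem}

In \cite{AKK} the inequality $\mu v_j-p<c_j(p)$ is asserted for all $j>i^*$.
Part (iv) confirms this except at $p=p_j$, where the two sides are equal. Even
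then class $j$ uses PAYG with probability zero.

\section{Revenue Comparisons}

Let $R^H(p)$ and $R^{PAYG}(p)$ be the expected revenues per unit time of the
hybrid market and of PAYG alone. The argument of \cite[Theorem 3]{AKK} takes
the following form in terms of premiums.

\begin{theorem}
Under Assumptions~\ref{as:queue}--\ref{as:sat}, $R^H(p)<R^{PAYG}(p)$ whenever
$0<p\le\mu v_n-\bar c_n$. In particular, if an optimal hybrid price lies in
this range, then PAYG alone has strictly higher optimal revenue.
\end{theorem}

\begin{proof}
Let $\x=\cc(p)$. By Theorem~\ref{thm:hybrid}, $x_j\le\mu v_j-p$ for every $j$,
so the two systems serve the same jobs. A PAYG job pays $p/\mu$ in expectation.
By Lemma~\ref{lem:bne} and \eqref{eq:mono}, a spot job pays
$U_\x(c)-cw(c;\x)\le P_\x(c)/\mu<p/\mu$. Spot jobs arrive at a positive rate,
since \eqref{eq:eq} rules out $x_j=0$.
\end{proof}

\section{Relaxing Model Assumptions}\label{sec:relax}

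Assumption~\ref{as:sat} is not stated in \cite{AKK}. The proof there passes
over saturation by treating the cost integrals as differentiable on the whole
range of cutoffs.

The assumption is mild. It holds for all arrival rates if the densities are
bounded and $\int_0^{k\mu}W(q)\,dq=\infty$. Indeed, for unstable $\x$ the
function $\Lambda_\x$ falls from at least $k\mu$ to $0$ with slope bounded by
some $M$, so $U_\x(\max\x)\ge M^{-1}\int_0^{k\mu}W(q)\,dq=\infty$. The integral
diverges for the parallel $M/M/1$ queues simulated in \cite{AKK}, where
$W(q)=\mu^{-1}(1-q/(k\mu))^{-2}$.

The assumption cannot simply be dropped. Take that queue with $n=k=\mu=v_1=1$,
$\lambda_1=2$, and $F_1(t)=t^{1/3}$ on $[0,1]$. For $x\le1/8$,
\[
\int_0^x w(t;x)\,dt=\int_0^x\frac{dt}{(1-2x^{1/3}+2t^{1/3})^2}
\le\int_0^{1/8}\frac{dt}{4t^{2/3}}=\frac38<v_1 .
\]
For $x>1/8$ the integral is infinite. So the equation in
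Theorem~\ref{thm:spot} and Theorem~\ref{thm:hybrid}(i) has no solution.

\section{Discussion and Future Work}

Uniqueness and the order of the critical prices come from two features of
preemptive priority: more traffic above a job slows it down, and traffic below
it has no effect. Smoothness of $W$ plays no part. The proof does rely on the
PAYG payoff being independent of other jobs' choices. When PAYG has finite
capacity, $g_j$ depends on the whole cutoff vector, and we have not determined
whether a similar comparison applies.

\appendix
\section{Proof of Theorem \ref{thm:hybrid}}\label{app:proof}

By Lemma~\ref{lem:solve}, system \eqref{eq:eq} has a unique solution for each
$p>0$. Call it $\cc(p)$ and put $z(p)=\max\cc(p)$. Step 3 shows that this is
the vector in part (iii).

By \eqref{eq:eq}, $P_{\cc(p)}$ never exceeds $p$, and it equals $p$ at $c_j(p)$
if $p+c_j(p)\le\mu v_j$. So \eqref{eq:mono} gives
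\begin{equation}\label{eq:top}
p+c_j(p)\le\mu v_j\quad\Longrightarrow\quad c_j(p)=z(p).
\end{equation}

\medskip\noindent\textbf{Step 1}: The critical prices.

Since $U_\x$ is strictly increasing where finite, the conditions in (i) are
equivalent to $U_\x(x_j)=\min\{v_i,v_j\}$ for all $j$. Lemma~\ref{lem:solve}
with $g_j(c)=\mu\min\{v_i,v_j\}-c$ therefore proves (i). The solution $\x$ has
$\max\x=\bar c_i>0$, so $p_i=P_\x(\bar c_i)>0$. Moreover,
\[
P_\x(x_j)=p_i\le\mu v_j-x_j\quad(j\le i),\qquad
P_\x(x_j)=\mu v_j-x_j\le p_i\quad(j>i).
\]
Thus $\x$ solves \eqref{eq:eq} at price $p_i$, and so
\begin{equation}\label{eq:crit}
p_i+z(p_i)=\mu v_i .
\end{equation}

\medskip\noindent\textbf{Step 2}: The function $z$ is nondecreasing.

Let $p>p'$, and suppose $\x=\cc(p)$ differs from $\y=\cc(p')$. Take the class
$j$ given by Lemma~\ref{lem:compare}. If $x_j<y_j$, then \eqref{eq:eq} gives
$P_\x(x_j)\ge P_\y(y_j)$, contrary to the choice of $j$. So $x_j>y_j$ and
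\[
P_\y(y_j)<P_\x(x_j)\le\mu v_j-x_j<\mu v_j-y_j .
\]
By \eqref{eq:eq} this forces $p'<\mu v_j-y_j$. Now \eqref{eq:top} gives
$z(p')=y_j<x_j\le z(p)$.

\medskip\noindent\textbf{Step 3}: Conclusion.

The function $p+z(p)$ is strictly increasing, so \eqref{eq:crit} and
$v_1>\dots>v_n$ prove (ii). The three numbers
\[
p+c_j(p)-\mu v_j,\qquad p+z(p)-\mu v_j,\qquad p-p_j
\]
have the same sign: the first two by \eqref{eq:top} and $c_j(p)\le z(p)$, and
the last two by \eqref{eq:crit}. Hence $p<\mu v_j-c_j(p)$ exactly when
$j\le i^*$, so $\cc(p)$ solves \eqref{eq:hybrid}. It is the only solution, by
Lemma~\ref{lem:solve} with $g_j(c)=p$ for $j\le i^*$ and $g_j(c)=\mu v_j-c$ for
$j>i^*$. This proves (iii).

By Lemma~\ref{lem:bne}, every BNE has the spot cutoffs $\cc(p)$, and a direct
mechanism implements them. A job outside the spot market uses PAYG exactly when
$c\le\mu v_j-p$. Together with the sign statement and \eqref{eq:top}, this
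proves (iv). \qed

\end{document}
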